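# Poisson–GOE transition for the eigenvalues of high-dimensional covariance matrices in elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $M\times N$ matrix with independent elliptically distributed columns and general scatter matrix $\Sigma$, where $M/N\to\phi>0$. We consider radii with a fixed unbounded law, as in the multivariate $t$ distribution, and determine the local eigenvalue statistics of $XX^*$ in the bulk and throughout the upper tail. In the bulk they are those of the Gaussian orthogonal ensemble (GOE). In the tail they depend on one explicit parameter $\tau_N$. They are Poisson if and only if $\tau_N\to0$, they are GOE if and only if $\tau_N\to\infty$, and they converge to a crossover process if $\tau_N$ has a finite positive limit. At the same threshold the eigenvectors change from being localized on one observation to having a Cauchy profile over about $\tau_N$ observations. For the $t$ distribution with any number of degrees of freedom, the transition occurs at eigenvalues whose rank is of order $\sqrt N$.

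## 1. Introduction

Consider $N$ independent observations in $\mathbb R^M$ of the form
$$\mathbf x_i=\xi_i\Sigma^{1/2}\mathbf u_i,\tag{1.1}$$
where $\xi_i>0$ is a random radius and $\mathbf u_i$ is an independent rotation invariant vector. Put $X=(\mathbf x_1,\dots,\mathbf x_N)$. Up to scaling, $\mathcal W=XX^*$ is the sample covariance matrix. When $M$ and $N$ are comparable, one would like to know which eigenvalues of $\mathcal W$ obey the universal laws of random matrix theory.

Wen, Xie, Yu and Zhou [27] proved the Tracy–Widom law for the largest eigenvalue when $\xi_i^2$ fluctuates on the scale $N^{-1/2}$. As they point out, this leaves out the multivariate $t$ distribution and the normal scale mixtures, which are among the most used elliptical models. The Tracy–Widom law has since been obtained for a class of bounded radii [10] and for vectors with concentrated quadratic forms [7, 19].

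For unbounded radii the picture is different. The limiting spectrum has no right edge [5, 6, 12], and any fixed number of largest eigenvalues follow the largest radii, with Fréchet or Gumbel limits. The latter result is due to Ding, Xie, Yu and Zhou [11]; see also [16, 18, 28]. So the top of the spectrum records individual observations. It is then natural to ask how many eigenvalues behave in this way, and whether universality returns below them. To our knowledge, no limit of the local statistics was known beyond a fixed number of extreme eigenvalues. In the main example our answer is as follows.

**Claim 1.** *For multivariate $t$ data with $\nu>0$ degrees of freedom, the eigenvalues of rank about $k$, where $1\ll k\ll N$, are governed by*
$$\tau=\frac{\nu^2k^2}{4}\,\frac{\operatorname{Tr}\Sigma^2}{(\operatorname{Tr}\Sigma)^2}.$$
*If $\tau\to0$, they form a Poisson process, and each principal direction is the direction of a single observation. If $\tau\to\infty$, they have GOE statistics, and each principal component is carried by a number of observations of order $\tau$. If $\tau$ has a finite positive limit, they converge to a process that is neither Poisson nor GOE. GOE statistics also hold at every point of the bulk.*

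In principal component analysis, this says that the number of leading components which merely reproduce outlying observations is of order $\operatorname{Tr}\Sigma/\|\Sigma\|_F$. This order is the same for every fixed $\nu$, however many moments the data have.

A transition of this kind is called a mobility edge; see [1] for Lévy matrices. The closest model is that of Rosenzweig and Porter [23], a random diagonal matrix plus a small GOE matrix. Let $\tau$ be the variance of its off-diagonal entries when the mean spacing is one. Poisson statistics are known there for $\tau\le N^{-\epsilon}$ [25], and GOE statistics for $\tau\ge N^{\epsilon}$ [17]. Its eigenvectors are studied in [4, 8, 26]. The crossover was computed for the unitary class in [15], and Dyson Brownian motions with infinitely many particles are constructed in [3, 24].

The contributions of this article are the three regimes above, with a necessary and sufficient threshold, for general $\Sigma$ and for both heavy and light unbounded tails. Two tools make the threshold sharp. The first is a local law for sums of rank-one matrices whose errors do not involve the dimension. The second reduces the problem to a matrix whose size does not grow with $N$. The local law uses the method of characteristics, which goes back to [20] and which we follow in the martingale form of [14, 26]. Random Herglotz functions are used as in [2]. The only deep external input is the theorem of Landon, Sosoe and Yau [17]. We do not treat finite spectral edges or bounded radii.

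Section 2 contains the notation and conditions. Section 3 states the results and sketches the proof. Section 4 collects known facts, and Sections 5–8 contain the proofs. Two auxiliary arguments are in the appendices.

## 2. Notation and basic conditions

We write $\imath=\sqrt{-1}$, $\mathbb C^+$ for the upper half plane, and $C$ for a constant that may change from line to line. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a real symmetric $B$, put $G_B(z)=(B-z)^{-1}$. A GOE matrix $\Gamma$ has off-diagonal variance $1$ and diagonal variance $2$. Point processes carry the vague topology. We denote by $\mathcal P_0$ the Poisson process and by $\mathcal P_\infty$ the GOE bulk process $\mathrm{Sine}_1$, both of intensity one.

Let $U=(\mathbf u_1,\dots,\mathbf u_N)$, $\mathscr D=\operatorname{diag}(\xi_i)$ and $w_i=\xi_i^2$, so that $X=\Sigma^{1/2}U\mathscr D$. The nonzero eigenvalues of $\mathcal W$ and of $W=X^*X$ are $\lambda_1\ge\lambda_2\ge\cdots$. The corresponding unit eigenvectors of $W$ are $\mathbf v_j\in\mathbb R^N$.

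**Condition 2.1.** $M/N\to\phi\in(0,\infty)$. The matrix $\Sigma=\operatorname{diag}(\sigma_a)$ satisfies $C^{-1}\le\sigma_a\le C$ and $\operatorname{Tr}\Sigma=M$, and its spectral distribution converges to a law $\mathsf F$. The $\mathbf u_i$ are i.i.d. and independent of the radii. Either (S) they are uniform on $\mathbb S^{M-1}$, or (G) they are $N(0,M^{-1}I)$.

**Condition 2.2.** The $w_i$ are i.i.d. copies of a variable $w$ whose law does not depend on $N$. The density $h$ of $\log w$ is positive and $C^1$, with $\int h'^2/h<\infty$. For all large $x$, the function $\psi(x)=\mathbb P(\log w>x)/h(x)$ satisfies
$$|\psi'(x)|\le C,\qquad h(x)^{1/2}\le\psi(x)\le C.$$

**Remark 2.3.** Taking $\Sigma$ diagonal with trace $M$ is only a normalization. Condition 2.2 requires no moments. It holds when $w$ is inverse gamma, gamma, lognormal or generalized inverse Gaussian. In case (G) these choices include the multivariate $t$, Cauchy, Laplace and symmetric hyperbolic distributions.

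**The tail.** Choose a level $t=t_N$ such that
$$t\to\infty,\qquad k:=N\,\mathbb P(w>t)\to\infty.\tag{2.1}$$
Define
$$h_0=h(\log t),\qquad \ell=Nh_0,\qquad \tau_N=\ell^2\,\frac{\operatorname{Tr}\Sigma^2}{(\operatorname{Tr}\Sigma)^2}.\tag{2.2}$$
Let $\chi=\mathrm{p.v.}\,\mathbb E[w/(w-t)]$. Appendix I shows that $h_0\to0$, $\chi\to0$ and $\ell\to\infty$. Let $m_0$ be the real solution near $0$ of the first equation below, and define the energy $E$ by
$$\frac1N\sum_a\frac{\sigma_am_0}{1+\sigma_am_0}=\chi,\qquad \omega_0=\frac1M\sum_a\frac{\sigma_a}{1+\sigma_am_0},\qquad E=\omega_0t.\tag{2.3}$$
Then $m_0\to0$ and $E/t\to1$. Since $E$ is continuous in $t$, every large energy has this form.

**The bulk.** For $m\in\mathbb C^+$ put $\omega(m)=\phi^{-1}\mathbb E[w/(1+wm)]$. A fixed number $E>0$ is a *bulk point* if some $m\in\mathbb C^+$ solves the first equation in
$$m=\int\frac{\sigma\,\mathsf F(d\sigma)}{\sigma\omega(m)-E},\qquad \varrho(E):=\frac1\pi\operatorname{Im}\int\frac{\mathsf F(d\sigma)}{\sigma\omega(m)-E}.\tag{2.4}$$
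These are the equations of the limiting spectral distribution of $\mathcal W$ on the real axis, and $\varrho(E)>0$ is its density [9, 12].

**An auxiliary model.** Let $B$ be a deterministic real symmetric matrix of any size, and let $\mathbf g_1,\dots,\mathbf g_n$ be independent standard Gaussian vectors. For $c\in\mathbb R$ and weights $\theta_a\ge0$, put
$$H=B+\sum_{a=1}^n\Big(\theta_a\mathbf g_a\mathbf g_a^*-\frac{\theta_a}{1+\theta_ac}I\Big),\qquad \tau=\sum_a\theta_a^2,\qquad\theta_*=\max_a\theta_a.\tag{2.5}$$
We write $s_B(z)=\operatorname{Tr}G_B(z)-c$, and similarly $s_H$. The spectral projection of $H$ on $[-R,R]$ is $\mathcal Q_R$.

**Definition 2.4.** Parameters $c,\theta_1,\dots,\theta_n$ depending on $N$ are *admissible* if $\theta_*(1+|c|)\to0$ and $n\theta_*^2=O(\tau)$.

## 3. Main results

### 3.1. Local law

**Theorem 3.1 (Dimension-free local law).** *There is an absolute constant $\eta_0$ with the following property. Let $x\in\mathbb R$, $\eta\ge\eta_0$, $\eta^{-1/10}\le\kappa\le1/10$ and $T=\eta+\pi\tau$. In the model (2.5), suppose that $\theta_*(1+|c|)\le\kappa/100$ and*
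$$|s_B(\zeta)-\imath\pi|\le\kappa/2\qquad\text{whenever }|\zeta-x-\imath T|\le\kappa T.$$
*Then for every deterministic real matrix $P\ge0$ and every $D>0$, with probability at least $1-C_D\eta^{-D}$,*
$$|s_H(x+\imath\eta)-\imath\pi|\le\kappa,\qquad |\operatorname{Tr}PG_H(x+\imath\eta)-\operatorname{Tr}PG_B(x+\imath T)|\le C\kappa\operatorname{Im}\operatorname{Tr}PG_B(x+\imath T).$$

### 3.2. The transition in the tail

**Theorem 3.2 (Crossover processes).** *Let $0<\tau<\infty$. Let $Y_K$ be the diagonal matrix formed by the points of $\mathcal P_0$ in $[-K,K]$, and let $\Gamma$ be an independent GOE matrix of the same size. As $K\to\infty$, the spectrum of $Y_K+\sqrt\tau\,\Gamma$ converges in distribution to a point process $\mathcal P_\tau$. The map from $\tau\in[0,\infty]$ to the law of $\mathcal P_\tau$ is continuous and one-to-one.*

**Theorem 3.3 (Poisson–GOE transition).** *Assume Conditions 2.1 and 2.2 and (2.1), and define $E$ by (2.3). If $\tau_N\to\tau_\infty\in[0,\infty]$, then*
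$$\sum_j\delta_{\ell\log(\lambda_j/E)}\ \Longrightarrow\ \mathcal P_{\tau_\infty}.$$
*In particular, this process converges to the Poisson process if and only if $\tau_N\to0$, and to $\mathrm{Sine}_1$ if and only if $\tau_N\to\infty$.*

**Theorem 3.4 (Eigenvectors).** *Under the same assumptions, fix $R$ and let $\mathcal J_R=\{j:|\ell\log(\lambda_j/E)|\le R\}$. The following hold uniformly in $j\in\mathcal J_R$.*

*(a) If $\tau_\infty=0$, there is an index $i=i(j)$ such that, in Euclidean norm,*
$$\mathbf v_j=\pm\mathbf e_i+o_P(1),\qquad X\mathbf v_j/\|X\mathbf v_j\|=\pm\mathbf x_i/\|\mathbf x_i\|+o_P(1).$$

*(b) If $0<\tau_\infty<\infty$, the squared norm of $\mathbf v_j$ outside its $K$ largest coordinates tends to zero in probability as $N\to\infty$ and then $K\to\infty$.*

*(c) If $\tau_\infty=\infty$, then weakly in probability*
$$\sum_i\mathbf v_j(i)^2\,\delta_{\ell\log(w_i/t)/(\pi\tau_N)}\ \longrightarrow\ \frac{du}{\pi(1+u^2)}.$$
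*Moreover, $\max_{|I|\le\epsilon_N\tau_N}\sum_{i\in I}\mathbf v_j(i)^2\to0$ in probability whenever $\epsilon_N\to0$.*

**Corollary 3.5 (Multivariate $t$).** *In case (G) with $w=\nu/\chi^2_\nu$, the number of eigenvalues above $E$ is $(1+o_P(1))k$. Theorems 3.3 and 3.4 hold with*
$$\ell\sim\frac{\nu k}2,\qquad \tau_N\sim\frac{\nu^2k^2}{4}\frac{\operatorname{Tr}\Sigma^2}{(\operatorname{Tr}\Sigma)^2}.$$

### 3.3. Bulk universality

**Theorem 3.6.** *Under Conditions 2.1 and 2.2, at every bulk point $E$,*
$$\sum_j\delta_{M\varrho(E)(\lambda_j-E)}\ \Longrightarrow\ \mathcal P_\infty.$$

### 3.4. Sketch of the proof

We first treat case (G). A number $\lambda$ is an eigenvalue of $W$ exactly when $U^*\Sigma U-\lambda\mathscr D^{-2}$ is singular. Freezing $\lambda=E$ and rescaling gives a matrix of the form (2.5). Its diagonal part is locally Poisson, and each of the $M$ variables contributes one weak rank-one term. In the bulk we exchange the roles of variables and observations, and the weak terms come from the observations with small radius.

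To prove the local law, we add the rank-one terms one at a time. The spectral parameter is moved so that the resolvent is almost a martingale. This estimate also settles the case $\tau\to0$.

For bounded $\tau$, a Schur complement shows that only the diagonal entries in a large fixed window matter. On that window the rank-one terms add up to a GOE matrix by the central limit theorem. For $\tau\to\infty$, we use most terms to obtain the local law and reserve a few whose total variance is large but fixed. The same reduction leads to a finite matrix, to which [17] applies. Its size is independent of $N$, so $\tau$ may diverge arbitrarily slowly. Case (S) follows by contiguity in Appendix II.

## 4. Preliminary results

A *Herglotz function* is an analytic map $f:\mathbb C^+\to\mathbb C^+\cup\mathbb R$. Its *measure* is the vague limit of $\pi^{-1}\operatorname{Im}f(x+\imath\eta)\,dx$ as $\eta\downarrow0$. These functions form a complete separable metric space under locally uniform convergence. The next lemma follows from the theorems of Schwarz–Pick, Montel and Vitali; see also [2].

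**Lemma 4.1.** *(a) With $\rho=|z-z'|/\sqrt{\operatorname{Im}z\operatorname{Im}z'}$, every Herglotz function satisfies $|f(z)-f(z')|\le(\rho+\rho^2)\operatorname{Im}f(z')$.*

*(b) Convergence on a set with an accumulation point in $\mathbb C^+$ implies locally uniform convergence and vague convergence of the measures. If $\operatorname{Im}f_N\to\pi b$ on an open set, the measures tend to $b$ times Lebesgue measure.*

*(c) The sets $\{f:|f(\imath)|\le A\}$ are compact. Hence, if $f_N(\imath)$ is tight and $f_N(z)-\hat f_N(z)\to0$ in probability for each $z$, then the distances between the two functions and between their measures tend to zero in probability.*

**Lemma 4.2.** *Let $\mathbf g$ be standard Gaussian, let $A$ be a deterministic complex matrix, and let $P\ge0$. Then*
$$\|\mathbf g^*A\mathbf g-\operatorname{Tr}A\|_{L^p}\le C_p\|A\|_F,\qquad \|P^{1/2}G_B(z)\|_F^2=\frac{\operatorname{Im}\operatorname{Tr}PG_B(z)}{\operatorname{Im}z}.$$
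*A symmetric rank-one perturbation of $B$ changes $\operatorname{Tr}G_B(z)$ by at most $1/\operatorname{Im}z$.*

These are the usual large deviation bound, Ward identity and rank-one inequality. The following is Theorem 2.2 of [17], combined with the convergence of the GOE correlation functions to those of $\mathcal P_\infty$, which determine its law.

**Proposition 4.3 (Landon–Sosoe–Yau).** *Let $V$ be deterministic and diagonal of size $\mathsf N\to\infty$, with $\|V\|\le1$, and put $m_V=\mathsf N^{-1}\operatorname{Tr}G_V$. Suppose that, for some $\epsilon>0$,*
$$\mathsf N^{-1+\epsilon}\le\mathsf g,\qquad \mathsf G\le\mathsf N^{-\epsilon},\qquad \mathsf g\mathsf N^\epsilon\le\mathsf t\le\mathsf N^{-\epsilon}\mathsf G^2,$$
*and that $C^{-1}\le\operatorname{Im}m_V(x+\imath\eta)\le C$ for $|x|\le\mathsf G$ and $\mathsf g\le\eta\le10$. Let $m_{\rm fc}(z)$ be the unique solution in $\mathbb C^+$ of $m=m_V(z+\mathsf tm)$, and let $\rho_{\rm fc}(x)=\pi^{-1}\operatorname{Im}m_{\rm fc}(x+\imath0)$. Then, for $|x|\le\mathsf G/2$, the spectrum of*
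$$\mathsf N\rho_{\rm fc}(x)\big(V+\sqrt{\mathsf t/\mathsf N}\,\Gamma-x\big)$$
*converges in distribution to $\mathcal P_\infty$.*

## 5. Proof of the local law

The main step compares two resolvents along one characteristic.

**Lemma 5.1.** *Let $\zeta\in\mathbb C^+$ and put*
$$\bar s=\operatorname{Tr}G_B(\zeta),\quad d_a=\frac{\theta_a}{1+\theta_a\bar s},\quad z_a=\zeta+\sum_{b\le a}d_b,\quad B_a=B+\sum_{b\le a}\theta_b\mathbf g_b\mathbf g_b^*.$$
*Suppose that $\eta:=\operatorname{Im}z_n\ge A^{-1}\operatorname{Im}\zeta$, and put $\delta=\eta^{-1}(\sum_a|d_a|^2)^{1/2}$.*

*(a) For deterministic real $P\ge0$, $0<\epsilon\le1/8$ and $p\ge2$,*
$$\mathbb P\Big(|\operatorname{Tr}PG_{B_n}(z_n)-\operatorname{Tr}PG_B(\zeta)|>\epsilon\operatorname{Im}\operatorname{Tr}PG_B(\zeta)\Big)\le C_{p,A}(\delta/\epsilon)^p.$$

*(b) Suppose also that $\theta_*|\bar s|\le1/2$ and $\eta\operatorname{Im}\bar s\le(10A)^{-2}$. Then, with probability at least $1-C_A\delta^2$, the matrices $B_n-\operatorname{Re}z_n$ and $B-\operatorname{Re}\zeta$ have the same number of positive eigenvalues.*

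*Proof.* We may assume that $P\ne0$ and that $\delta$ is small in terms of $A$. Put $F=\operatorname{Im}\bar s/\eta$. Since $\operatorname{Im}d_a=-|d_a|^2\operatorname{Im}\bar s$, we have
$$\eta\le\operatorname{Im}z_a\le A\eta,\qquad F\sum_a|d_a|^2\le A,\qquad|d_a|\operatorname{Im}\bar s\le1,\qquad|d_a|^2F\le\delta.\tag{5.1}$$
Write
$$G_a=G_{B_a}(z_a),\qquad R_a=G_{B_{a-1}}(z_a),\qquad\Delta_a=\mathbf g_a^*R_a\mathbf g_a-\bar s.$$
For $Q\in\{P,I\}$ let $b_Q=\operatorname{Im}\operatorname{Tr}QG_0$, and set $u_a=\max_Q|\operatorname{Tr}Q(G_a-G_0)|/b_Q$. Let $a_*$ be the first $a$ with $u_a>\epsilon$ or $|d_a\Delta_a|>1/2$. The event $\{a\le a_*\}$ depends only on $\mathbf g_1,\dots,\mathbf g_{a-1}$. All sums below are restricted to $a\le a_*$.

For such $a$, the identity $R_a=G_{a-1}(I-d_aG_{a-1})^{-1}$ and Lemma 4.2 give
$$\|Q^{1/2}R_a\|_F^2\le8b_Q/\eta,\qquad|\operatorname{Tr}R_a-\bar s|\le u_{a-1}\operatorname{Im}\bar s+4|d_a|F.\tag{5.2}$$
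In particular $|d_a||\operatorname{Tr}R_a-\bar s|\le1/8+4\delta$. By Lemma 4.2 and (5.1),
$$\mathbb P\big(|d_a\Delta_a|>1/2\text{ for some }a\le a_*\big)\le C_p\sum_a(|d_a|^2F)^{p+1}\le C_pA\delta^p.\tag{5.3}$$

The resolvent identity and the Sherman–Morrison formula give
$$G_{a-1}=R_a-d_aR_a^2+d_a^2R_a^2G_{a-1},\qquad G_a=R_a-\frac{d_a}{1+d_a\Delta_a}R_a\mathbf g_a\mathbf g_a^*R_a.$$
With $Q_a=R_aQR_a$, it follows that
$$\operatorname{Tr}Q(G_a-G_{a-1})=-d_a(\mathbf g_a^*Q_a\mathbf g_a-\operatorname{Tr}Q_a)+\frac{d_a^2\Delta_a}{1+d_a\Delta_a}\mathbf g_a^*Q_a\mathbf g_a-d_a^2\operatorname{Tr}Q_aG_{a-1}.\tag{5.4}$$
We divide by $b_Q$ and sum over $a$. By (5.2), the trace norm of $Q_a$ is at most $8b_Q/\eta$. The first terms form a martingale, and Burkholder's inequality bounds its maximum by $C_p\delta$ in $L^p$. The last terms contribute at most $8\delta^2$.

Outside the event in (5.3), the middle term divided by $b_Q$ is at most
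$$C|d_a|^2\alpha_a\big(\beta_a\sqrt F/\eta+Fu_{a-1}\big),$$
where
$$\alpha_a=\frac{\eta\|Q^{1/2}R_a\mathbf g_a\|^2}{8b_Q},\qquad \beta_a=1+\frac{|\mathbf g_a^*R_a\mathbf g_a-\operatorname{Tr}R_a|}{\sqrt F}.$$
Both variables have bounded conditional moments of every order, and $\mathbb E_{a-1}\alpha_a\le1$. By (5.1), the sum of the terms containing $\beta_a$ has $L^p$ norm at most $C_p\sqrt A\,\delta$. The maximum of the martingale $F\sum|d_a|^2u_{a-1}(\alpha_a-\mathbb E_{a-1}\alpha_a)$ has $L^p$ norm at most $C_pF(\sum|d_a|^4)^{1/2}\le C_p\delta$.

Thus there is a variable $\Xi$ with $\|\Xi\|_{L^p}\le C_{p,A}\delta$ such that, outside the event in (5.3),
$$u_a\le\Xi+CF\sum_{b\le a}|d_b|^2u_{b-1},\qquad a\le a_*\wedge n.$$
Gronwall's inequality and (5.1) give $u_a\le e^{CA}\Xi$. If this bound is at most $\epsilon$, then $a_*>n$. Markov's inequality proves (a).

For (b), take $\epsilon=1/8$. If $a\le a_*$, then $\|R_a\|^2\le8F\le(3A\eta)^{-2}$. So the spectrum of $B_{a-1}$ is at distance at least $2A\eta$ from $\operatorname{Re}z_a$, and no eigenvalue is crossed in moving from $\operatorname{Re}z_{a-1}$ to $\operatorname{Re}z_a$.

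The matrix $\tilde R_a=(B_{a-1}-\operatorname{Re}z_a)^{-1}$ satisfies
$$\|\tilde R_a\|_F^2\le CF,\qquad |d_a||\operatorname{Tr}(\tilde R_a-R_a)|\le C_A|d_a|\operatorname{Im}\bar s\le C_A\delta.$$
Hence (5.3) also holds for $\tilde\Delta_a=\mathbf g_a^*\tilde R_a\mathbf g_a-\bar s$. When $|d_a\tilde\Delta_a|\le1/2$, the real number
$$1+\theta_a\mathbf g_a^*\tilde R_a\mathbf g_a=(1+\theta_a\bar s)(1+d_a\tilde\Delta_a)$$
is positive, because both factors are within $1/2$ of $1$. Then $B_{a-1}+\theta\mathbf g_a\mathbf g_a^*-\operatorname{Re}z_a$ is invertible for all $0\le\theta\le\theta_a$. This proves (b). ∎

For the centered matrix (2.5), Lemma 5.1 compares $G_B(\zeta)$ with $G_H(\Phi(\zeta))$, where
$$\Phi(\zeta)=\zeta-s_B(\zeta)\sum_a\frac{\theta_a^2}{(1+\theta_ac)(1+\theta_ac+\theta_as_B(\zeta))}.\tag{5.5}$$

*Proof of Theorem 3.1.* Assume $x=0$. Split the rank-one terms into consecutive blocks. Let $H_j$ include the first $j$ blocks, and let $T_j=\eta+\pi\sum\theta_a^2$, the sum being over the remaining terms. Working backwards, we choose the blocks so that $T_j/T_{j+1}\in[3/2,2]$, except that the first ratio may be smaller. Let $\mathbb D_j$ be the closed disc with center $\imath T_j$ and radius $\kappa T_j$.

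Condition on $H_j$, and suppose that $|s_{H_j}-\imath\pi|\le\kappa$ on $\mathbb D_j$. The map (5.5) for the next block then satisfies
$$|\Phi(\zeta)-\zeta+\imath(T_j-T_{j+1})|\le\kappa(T_j-T_{j+1}),\qquad\zeta\in\mathbb D_j.$$
So, for each $z\in\mathbb D_{j+1}$, the map $\zeta\mapsto z+\zeta-\Phi(\zeta)$ sends $\mathbb D_j$ into itself. By Brouwer's theorem, $z=\Phi(\zeta)$ for some $\zeta\in\mathbb D_j$.

Apply Lemma 5.1 with $A=3$, $\delta\le CT_j^{-1/2}$ and $\epsilon=T_j^{-1/4}$ at the $O(T_j^{1/2})$ points of a $T_j^{3/4}$-net of $\mathbb D_{j+1}$. Then use Lemma 4.1(a). With conditional probability at least $1-C_DT_j^{-D}$, every $z\in\mathbb D_{j+1}$ has a $\zeta\in\mathbb D_j$ such that
$$|\operatorname{Tr}QG_{H_{j+1}}(z)-\operatorname{Tr}QG_{H_j}(\zeta)|\le CT_j^{-1/4}\operatorname{Im}\operatorname{Tr}QG_{H_j}(\zeta),\qquad Q\in\{P,I\}.$$
The errors sum to $O(\eta^{-1/4})$, which is less than $\kappa/2$ when $\eta_0$ is large. So the induction continues to the last block. The exceptional probabilities sum to $O(\eta^{-D})$. A last use of Lemma 4.1(a) in $\mathbb D_0$ completes the proof. ∎

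## 6. Reduction to a finite matrix and the GOE limit

In this section $K$ is large and $L=K^{1/1000}$. The *iterated limit* is $N\to\infty$ followed by $K\to\infty$, and $O_P$ refers to that limit. We call $B$ *$K$-regular* if
$$|s_B-\imath\pi|\le1/\log K\quad\text{on}\quad\mathbf D_K=\{z:|\operatorname{Re}z|\le2K,\ L\le\operatorname{Im}z\le2K\}.$$
For such $B$, with eigenvalues $y_j$, let $J=\{j:|y_j|\le K\}$, let $O$ be its complement, and put $r=\sum_{j\in O}y_j^{-1}-c$.

**Lemma 6.1.** *The following hold as $K\to\infty$, uniformly over $K$-regular matrices. Every interval $I\subset[-K,K]$ of length at least $L$ contains $(1+o(1))|I|$ eigenvalues. Moreover $r\to0$, and*
$$\sum_{j\in O}(y_j-z)^{-1}=c+r+O(|z|/K),\qquad|z|\le K/2.\tag{6.1}$$

*Proof.* Take any sequence of $K$-regular matrices and any $|x|\le K$. By Lemma 4.1(b), the measures of $s_B(x+Lz)$ and of $s_B(Kz)$ tend to Lebesgue measure. The first of these limits gives the count. Next, $\sum_Oy_j^{-2}\le2K^{-1}\operatorname{Im}s_B(\imath K)\le8/K$, which gives (6.1). Finally,
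$$r=\operatorname{Re}s_B(\imath K)+\frac1K\sum_jf(y_j/K),\qquad f(u)=\frac{\mathbf 1(|u|>1)}u-\frac u{1+u^2}.$$
The function $f$ is odd, bounded and $O(|u|^{-3})$. The second limit and the bound on $\sum_Oy_j^{-2}$ therefore give $r\to\int f=0$. ∎

### 6.1. The reduction

**Lemma 6.2.** *For each $K$, consider a sequence of models (2.5), indexed by $N$, with admissible parameters, $\tau\to\tau_K\in(0,K^{1/100}]$, and $B=Y$ diagonal and $K$-regular. Let $Z$ have rows $\mathbf g_a^*$, let $Z_J$ consist of its columns in $J$, and put $\Theta=\operatorname{diag}(\theta_a)$. Define*
$$\hat H=Y_J+(Z_J^*\Theta Z_J-\operatorname{Tr}\Theta)-\tau_Kr.$$
*Then, for each $z\in\mathbb C^+$, in probability in the iterated limit,*
$$|s_H(z)-\operatorname{Tr}G_{\hat H}(z)|+\|G_H(z)-G_{\hat H}(z)\oplus0\|_F\to0.\tag{6.2}$$
*For fixed $K$, the matrix $\hat H$ can be coupled with $Y_J+\sqrt{\tau_K}\,\Gamma-\tau_Kr$ so that their difference tends to zero in probability as $N\to\infty$.*

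The sequences are arbitrary, so the conclusion is uniform in $Y$. By orthogonal invariance of the $\mathbf g_a$, the lemma therefore applies conditionally to any independent $K$-regular $B$.

*Proof.* The last assertion is Lyapunov's central limit theorem, since $|J|\le3K$ and $\theta_*\to0$. Below, constants may depend on $z$.

*Step 1: the outer indices.* Let $P_O$ be the coordinate projection on $O$. Let $H_O$ be the principal submatrix of $H$ on $O$, with resolvent $G_O$. Apply Lemma 5.1 at $\zeta=\imath K^{1/4}$ with $\epsilon=1/8$, once to $(B,P)=(Y,P_O)$ and once to $(Y_O,I)$. In both cases $\Phi(\zeta)=\zeta+O(\tau_K)$ and $\delta\to0$.

By (6.1), with probability tending to one, each of the Herglotz functions $\operatorname{Tr}P_OG_H$ and $\operatorname{Tr}G_O$ equals $c+r+O(K^{-3/4})$ at the corresponding point $\Phi(\zeta)$. Lemma 4.1(a), with $\rho^2=O(K^{1/4})$, gives
$$\operatorname{Tr}P_OG_H(z)=c+r+O(K^{-1/2}),\qquad\operatorname{Tr}G_O(z)=c+r+O(K^{-1/2}).\tag{6.3}$$
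By the Ward identity, $\|P_OG_H(z)\|_F^2$ and $\|G_O(z)\|_F^2$ are $O(K^{-1/2})$. It remains to compare the $J\times J$ block $G_{JJ}$ of $G_H(z)$ with $G_{\hat H}(z)$ in trace norm.

*Step 2: the Schur complement.* Put $\Omega=\Theta-\Theta Z_OG_OZ_O^*\Theta$. Schur's formula gives $G_{JJ}^{-1}=\hat H-z+\mathcal E$, where
$$\mathcal E=\big[Z_J^*(\Omega-\Theta)Z_J-\operatorname{Tr}(\Omega-\Theta)\big]+\Big[\operatorname{Tr}\Omega-\sum_a\frac{\theta_a}{1+\theta_ac}+\tau_Kr\Big].\tag{6.4}$$
In this step the vectors $\mathbf g_a$ are restricted to $O$. Let $G^{[a]}$ be the resolvent of $H_O-\theta_a\mathbf g_a\mathbf g_a^*$ at $z$, and let $G^{[ab]}$ be the resolvent with two such terms removed. Put $q_a=\mathbf g_a^*G^{[a]}\mathbf g_a$ and $q_{ab}=\mathbf g_b^*G^{[ab]}\mathbf g_b$. The Sherman–Morrison formula gives
$$\Omega_{aa}=\frac{\theta_a}{1+\theta_aq_a},\qquad\Omega_{ab}=-\frac{\theta_a\theta_b\,\mathbf g_a^*G^{[ab]}\mathbf g_b}{(1+\theta_aq_a)(1+\theta_bq_{ab})}\quad(a\ne b).\tag{6.5}$$

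On the event (6.3), Lemma 4.2 shows that all these resolvents have trace $c+O(1)$, and hence Frobenius norm $O(1)$. For fixed $K$ there are $n^2=O(\theta_*^{-4})$ pairs $(a,b)$. A union bound shows that, outside a further event of probability $o(1)$ as $N\to\infty$, all of
$$|q_a-c|,\quad|q_{ab}-c|,\quad\|G^{[a]}\mathbf g_a\|^2,\quad\|G^{[ab]}\mathbf g_b\|^2$$
are at most $\theta_*^{-1/2}$. Then every denominator in (6.5) is $1+o(1)$. Also, every $G^{[a]}$ and $G^{[ab]}$ is within $O(\theta_*^{1/2})$ of $G_O$ in trace norm. So all of them have trace $c+r+O(K^{-1/2})$ and squared Frobenius norm $O(K^{-1/2})$.

We now take expectations term by term, each time on the event that the resolvent in that term obeys these bounds. This yields
$$\sum_a\theta_a^2|q_a-c-r|=O_P(\tau_KK^{-1/4}),\qquad\sum_{a\ne b}\theta_a^2\theta_b^2|\mathbf g_a^*G^{[ab]}\mathbf g_b|^2=O_P(\tau_K^2K^{-1/2}).$$
By (6.5), both $\|\Omega-\Theta\|_F$ and the second bracket in (6.4) are $O_P(\tau_KK^{-1/4})$. Since $Z_J$ is independent of $\Omega$, the conditional second moments of the entries of $\mathcal E$ are uniformly $O_P(\tau_K^2K^{-1/2})$.

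*Step 3: weighted perturbation.* The error $\mathcal E$ need not be small in norm, so we introduce weights. Put $\eta=K^{1/10}$ and $\Lambda=|Y_J-\imath\eta|^{1/2}$. By Lemma 6.1, $\operatorname{Tr}\Lambda^{-2}\le C\log K$ and $\operatorname{Tr}\Lambda^{-4}\le C/\eta$. Hence
$$\|\Lambda^{-1}\mathcal E\Lambda^{-1}\|_F=O_P(\tau_KK^{-1/4}\log K).\tag{6.6}$$
Wick's formula gives
$$\tau_K^2\,\mathbb E\operatorname{Tr}(\Lambda^{-1}\Gamma\Lambda^{-1})^4\le C\tau_K^2(\operatorname{Tr}\Lambda^{-2})^2\operatorname{Tr}\Lambda^{-4}\to0.$$
So $\Lambda^{-1}(\hat H-\imath\eta)\Lambda^{-1}$ is a unitary matrix plus $o_P(1)$. With probability tending to one, $R=G_{\hat H}(\imath\eta)$ then satisfies $\|\Lambda R\Lambda\|\le2$ and $\|\Lambda R\|\le2\eta^{-1/2}$. The identity
$$G_{\hat H}(z)=R+(z-\imath\eta)R^2+(z-\imath\eta)^2RG_{\hat H}(z)R$$
gives $\|\Lambda G_{\hat H}(z)\Lambda\|\le C\eta$. By (6.6) and a Neumann series,
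$$\|\Lambda(G_{JJ}-G_{\hat H}(z))\Lambda\|=O_P(\eta^2\tau_KK^{-1/4}\log K).$$
Multiplying by $\operatorname{Tr}\Lambda^{-2}$ bounds the trace norm of $G_{JJ}-G_{\hat H}(z)$ by $O_P(K^{-1/25}\log^2K)$. Together with (6.3) and $r\to0$, this proves (6.2). ∎

### 6.2. The GOE limit

**Proposition 6.3.** *Suppose the parameters are admissible, $\tau\to\infty$, and $s_B(\tau z)\to\imath\pi$ for all $z\in\mathbb C^+$.*

*(a) The spectrum of $H$ converges in distribution to $\mathcal P_\infty$.*

*(b) Let $P$ be real and deterministic, with $0\le P\le CI$ and $\operatorname{Im}\operatorname{Tr}PG_B(\imath\pi\tau)\to\pi b$. Then $\|\mathcal Q_R(P-b)\mathcal Q_R\|\to0$ in probability for each $R$.*

*Proof.* Theorem 3.1 and Lemma 4.1(a) show that $s_H(\imath)$ is tight. By admissibility, the weights comparable to $\theta_*$ carry at least half of $\tau$. For each $K$, we can therefore reserve an admissible subfamily whose squares sum to $\tau_K+o(1)$, where $\tau_K=K^{1/100}=L^{10}$.

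Let $H'$ be (2.5) without the reserved terms. Apply Theorem 3.1 to $H'$ with $\kappa=1/(2\log K)$ at the points of a unit net of $\mathbf D_K$. With probability tending to one in the iterated limit, $H'$ is $K$-regular and
$$\operatorname{Im}\operatorname{Tr}PG_{H'}=\pi b+O(1/\log K)\quad\text{on }\mathbf D_K.\tag{6.7}$$
Condition on $H'$ and pass to its eigenbasis, in which it is a diagonal matrix $Y$. By Lemmas 6.2 and 4.1(c), it suffices to study
$$\hat H=Y_J+\sqrt{\tau_K}\,\Gamma-\tau_Kr$$
along an arbitrary sequence of such $Y$, as $K\to\infty$.

(a) We use Proposition 4.3 with
$$V=Y_J/K,\quad\mathsf N=|J|\sim2K,\quad\mathsf t=\tau_K\mathsf N/K^2,\quad\mathsf g=L/K,\quad\mathsf G=K^{-1/10},\quad x=\tau_Kr/K.$$
By (6.1), $m_V(z)=\imath\pi/2+o(1)+O(|z|)$ when $|z|\le1/2$ and $\operatorname{Im}z\ge\mathsf g$. This verifies the hypothesis on $m_V$ for small $|z|$. For $\operatorname{Im}z$ of order one it follows from $\|V\|\le1$.

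For $0<\eta\le\mathsf t$, the map $m\mapsto m_V(x+\imath\eta+\mathsf tm)$ sends the disc $|m-\imath\pi/2|\le1$ into an $o(1)$ neighborhood of its center. It has a fixed point there, so $\rho_{\rm fc}(x)\to1/2$ and $\mathsf N\rho_{\rm fc}(x)\sim K$. This proves (a).

(b) Put $\Upsilon=\operatorname{Im}G_{\hat H}(\imath)$, and let $\mathring P$ be the $J\times J$ block of $P-b$. Fix $A$, and let $\mathbb E'$ denote expectation restricted to $\{\operatorname{Tr}\Upsilon\le A\}$. We claim that
$$\mathbb E'\operatorname{Tr}\mathring P\Upsilon\mathring P\Upsilon\to0.\tag{6.8}$$

The matrix $\hat H$ is the limit in law of (2.5) with $B=Y_J$, $c=-r$, $\theta_a=(\tau_K/n)^{1/2}$ and $n\to\infty$. So Theorem 3.1 applies to it, with $\kappa=1/10$, $\eta=L$ and $P=\mathbf e_i\mathbf e_i^*$. Outside an event of probability $O(K^{-D})$,
$$\Upsilon_{ii}\le L\operatorname{Im}G_{\hat H}(\imath L)_{ii}\le\gamma_i:=\frac{CL\tau_K}{y_i^2+\tau_K^2}\qquad\text{for all }i\in J.$$
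The exceptional event is negligible below, because $\|\Upsilon\|\le1$. Note that $\Upsilon_{ij}^2\le\gamma_i\gamma_j$, $\sum_i\gamma_i\le CL$ and $\max_i\gamma_i\le CL/\tau_K$.

The law of $\hat H$ is invariant under conjugation by diagonal sign matrices. Averaging over the signs gives, with $e_{ij}=\mathbb E'\Upsilon_{ij}^2$,
$$\mathbb E'\operatorname{Tr}\mathring P\Upsilon\mathring P\Upsilon=\sum_{i,j}\mathring P_{ii}\mathring P_{jj}e_{ij}+\sum_{i\ne j}\mathring P_{ij}^2\,\mathbb E'(\Upsilon_{ii}\Upsilon_{jj}+\Upsilon_{ij}^2).$$
The second sum is $O(AL/\tau_K)$.

For the first sum, divide $[-K,K]$ into intervals with lengths in $[L,2L]$, and divide $J$ into blocks accordingly. By (6.7) and the argument of Lemma 6.1, the average of $\mathring P_{ii}$ over each block is $o(1)$, uniformly. Let $i,i'$ lie in one block and $j$ in another. Exchanging $y_i$ and $y_{i'}$ shifts two Gaussian entries of variance $2\tau_K$ by at most $2L$. This changes the law of $\hat H$ by $O(L\tau_K^{-1/2})$ in total variation. Hence
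$$|e_{ij}-e_{i'j}|\le CL\tau_K^{-1/2}\gamma_i\gamma_j+O(K^{-D}).$$
Since $\sum_{i,j}e_{ij}\le A^2$, pairs in different blocks contribute $o(1)A^2+O(L^3\tau_K^{-1/2})$. Pairs in the same block contribute $O(L^3/\tau_K)$. As $\tau_K=L^{10}$, this proves (6.8).

By (6.2) and the tightness of $s_H(\imath)$, the variable $\operatorname{Tr}\Upsilon$ is tight in the iterated limit. So (6.2) and (6.8) give
$$\operatorname{Tr}\big[((P-b)\operatorname{Im}G_H(\imath))^2\big]\to0$$
in probability. This trace is at least $(1+R^2)^{-2}\|\mathcal Q_R(P-b)\mathcal Q_R\|_F^2$. ∎

When the hypotheses hold only in probability, we apply Proposition 6.3 conditionally, along subsequences on which they hold almost surely.

## 7. Proof of Theorems 3.2, 3.3 and 3.4

We work in case (G).

### 7.1. Passage to the auxiliary model

Put $S=U^*\Sigma U$, and let $\mathbf g_a^*$ be the rows of $\sqrt MU$. Define
$$y_i=\ell(1-t/w_i),\qquad Y=\operatorname{diag}(y_i),\qquad\theta_a=\frac{\ell\sigma_a}{M\omega_0},\qquad c=\frac\chi{h_0}.$$
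By (2.3), $\theta_ac=\sigma_am_0$ and $\sum_a\theta_a/(1+\theta_ac)=\ell$. So the model (2.5) with $B=Y$ is
$$H=\frac\ell{\omega_0}(S-E\mathscr D^{-2}).$$
The parameters are admissible, $\tau\sim\tau_N$, and $\theta_*\asymp h_0\asymp\tau/\ell$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H$. The following facts about the radii are proved in Appendix I.

**Lemma 7.1.** *(a) $\sum_i\delta_{y_i}\Rightarrow\mathcal P_0$.*

*(b) If $\tau\to0$, then $\sum_{|y_i|>1}y_i^{-2}$ and $\sum_{|y_i|>1}y_i^{-1}-c$ are $o_P(1/\tau)$.*

*(c) Suppose $z=z_N$ satisfies $|z|\le A\min(\tau,\operatorname{Im}z)$ for a fixed $A$. Then $\mathbb Es_Y(z)\to\imath\pi$. For large $N$ and $0<u\le1$, with an absolute constant $C$,*
$$\mathbb P(|s_Y(z)-\mathbb Es_Y(z)|>u)\le4\exp(-u^2\operatorname{Im}z/C).$$

**Lemma 7.2.** *With probability tending to one, the following hold uniformly over $j$ with $|\mu_j|\le R$ or $j\in\mathcal J_R$. First, $\ell\log(\lambda_j/E)=\mu_j+o(1)$. Second, $\tilde{\mathbf v}_j=\mathscr D\mathbf v_j/\|\mathscr D\mathbf v_j\|$ is within $o(1)$ of $\mathbf v_j$, and within $o(1)$ of the spectral subspace of $H$ for an interval $\mu_j\pm o(1)$.*

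*Proof.* Let $\Pi$ be the coordinate projection on $\{i:w_i>\sqrt t\}$. Its rank is $o_P(M)$. For a fixed unit vector and $u\le1$, we have $\mathbb P(|\mathbf v^*S\mathbf v-1|>u)\le2e^{-Mu^2/C}$. A net argument and the usual norm bound for Gaussian matrices give, with probability tending to one,
$$\|\Pi(S-I)\Pi\|=o(1),\qquad\|S\|\le C.\tag{7.1}$$
Call a unit vector $\mathbf v$ *heavy* if $\|(S-\lambda\mathscr D^{-2})\mathbf v\|\le1$ for some $\lambda\in[E/2,2E]$. Then $\|\lambda\mathscr D^{-2}\mathbf v\|\le C$, so $\|(I-\Pi)\mathbf v\|\le Ct^{-1/2}$. By (7.1),
$$\mathbf v^*(S-I)\mathbf v'=o(1)\qquad\text{uniformly over heavy }\mathbf v,\mathbf v'.\tag{7.2}$$

Let $f_j(\lambda)$ be the $j$th largest eigenvalue of $S-\lambda\mathscr D^{-2}$. It is Lipschitz and strictly decreasing, and it vanishes at $\lambda_j$ by Sylvester's law of inertia. For almost every $\lambda$, we have $\lambda f_j'=f_j-\mathbf v^*S\mathbf v$ for a corresponding unit eigenvector $\mathbf v$. By (7.2), this equals $-1+o(1)$ while $f_j=O(1/\ell)$. Since $\mu_j=\ell f_j(E)/\omega_0$, integration gives the first claim.

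Put $A=\lambda_j\mathscr D^{-2}$. Then $A\tilde{\mathbf v}_j=S\tilde{\mathbf v}_j$, and $\mathbf v_j$ is a positive multiple of $A^{1/2}\tilde{\mathbf v}_j$. On the range of $\Pi$ we use $|A^{1/2}-I|\le|A-I|$ and $\|\Pi(S-I)\tilde{\mathbf v}_j\|=o(1)$. On its complement we use $|A^{1/2}-I|\le Ct^{-1/4}A$. Hence $\|\mathbf v_j-\tilde{\mathbf v}_j\|=o(1)$.

Finally, $H\tilde{\mathbf v}_j=xS\tilde{\mathbf v}_j$ with $x=\ell(1-E/\lambda_j)/\omega_0=\mu_j+o(1)$. Let $\mathcal Q=\mathcal Q_{\sqrt\ell}$. Then $\|(I-\mathcal Q)\tilde{\mathbf v}_j\|\le C\ell^{-1/2}$. Unit vectors in the range of $\mathcal Q$ are heavy, so (7.2) gives
$$\|(H-x)\mathcal Q\tilde{\mathbf v}_j\|=|x|\,\|\mathcal Q(S-I)\tilde{\mathbf v}_j\|=o(1).\qquad∎$$

It is therefore enough to prove the eigenvalue and eigenvector statements for $H$.

### 7.2. The case $\tau_N\to0$

Fix $x\in\mathbb R$. By Lemma 7.1(a) and (b), both $F_0=\|(Y-x)^{-1}\|_F^2$ and $\operatorname{Tr}(Y-x)^{-1}-c$ are $o_P(1/\tau)$. Choose a deterministic $\eta\to0$ with $\eta/\sqrt\tau\to\infty$ and $\eta^2F_0=o_P(1)$.

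At $\zeta=x+\imath\eta$ we have $\operatorname{Im}s_Y(\zeta)\le\eta F_0$ and $\tau s_Y(\zeta)=o_P(1)$. Since $\theta_*=o(\tau)$, also $\theta_*|\operatorname{Tr}G_Y(\zeta)|=o_P(1)$. With probability tending to one, Lemma 5.1(b) thus applies conditionally on the radii, with $A=2$, $\delta\to0$ and $\Phi(\zeta)=x+o(1)$. It gives
$$\#\{j:\mu_j>\operatorname{Re}\Phi(\zeta)\}=\#\{i:y_i>x\}.$$
Let $x$ run over a finite grid of arbitrarily small mesh. In each bounded window, $\mu_j$ then differs by $o_P(1)$ from the $j$th largest $y_i$. This proves Theorem 3.3 in this case.

For each $i$ with $|y_i|\le R+1$, apply Lemma 5.1(a) with $\zeta=y_i+\imath$ and $P=\mathbf e_i\mathbf e_i^*$. Again $\Phi(\zeta)=\zeta+o_P(1)$, so $\operatorname{Im}G_H(y_i+\imath)_{ii}\to1$. Thus the spectral measure of $\mathbf e_i$ concentrates at $y_i$. Since $\mathcal P_0$ is simple, $\mathbf e_i$ is within $o_P(1)$ of an eigenvector of $H$. Lemma 7.2 gives the first assertion of Theorem 3.4(a). The second follows because $X\mathbf v_j$ is a multiple of $\Sigma^{1/2}U\tilde{\mathbf v}_j$, with $\|\Sigma^{1/2}U\|\le C$ and $\|\Sigma^{1/2}U\tilde{\mathbf v}_j\|\to1$.

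### 7.3. The case $\tau_N\to\tau_\infty\in(0,\infty)$

By Lemma 7.1(c) and a union bound over a net, $|s_Y-\imath\pi|\le1/(4\log K)$ on
$$\{z:|\operatorname{Re}z|\le3K,\ L/2\le\operatorname{Im}z\le3K\}$$
with probability tending to one in the iterated limit. On this event $Y$ is $K$-regular. By Theorem 3.1, the matrix formed from any prescribed subfamily of the rank-one terms is also $K$-regular with probability tending to one. In particular, $s_H(\imath)$ is tight by Lemma 4.1(a).

Let $\hat s_K$ be the trace of the resolvent of $Y_K+\sqrt{\tau_\infty}\,\Gamma$. Let $\mathrm d$ be the Prokhorov distance between laws of Herglotz functions. Lemmas 6.2 and 7.1(a), together with $r\to0$ and Lemma 4.1, give
$$\lim_{K\to\infty}\limsup_{N\to\infty}\mathrm d(s_H,\hat s_K)=0.$$
By the triangle inequality, the laws of $\hat s_K$ are Cauchy. Hence $\hat s_K$ and $s_H$ have a common limit in distribution. Its measure defines $\mathcal P_{\tau_\infty}$. This proves the existence part of Theorem 3.2, and Theorem 3.3 in this case.

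For a unit vector $\mathbf v$ in the range of $\mathcal Q_R$, (6.3) gives
$$\|P_O\mathbf v\|^2\le(1+R^2)\operatorname{Im}\operatorname{Tr}P_OG_H(\imath)=O_P(K^{-1/2}).$$
Since $|J|\le3K$, Theorem 3.4(b) follows.

### 7.4. The case $\tau_N\to\infty$

By Lemma 7.1(c), $s_Y(\tau z)\to\imath\pi$ in probability. Proposition 6.3(a) gives Theorem 3.3.

The measure $\tau^{-1}\sum_i\delta_{y_i/\tau}$ tends to Lebesgue measure. Let $I$ be a bounded interval, and let $P$ be the projection on $\{i:y_i/(\pi\tau)\in I\}$. Then Proposition 6.3(b) applies with
$$b=\int_I\frac{du}{\pi(1+u^2)}.$$
For $y_i=O(\tau)$ we have $\ell\log(w_i/t)=y_i+o(\tau)$. This proves the Cauchy limit in Theorem 3.4(c).

Now condition on the radii, and apply Theorem 3.1 with $\kappa=1/10$ and $P=\mathbf e_i\mathbf e_i^*$. With probability tending to one, its hypothesis holds for all $C_R\le\eta\le\tau$. For such $\eta$,
$$(\mathcal Q_R)_{ii}\le2\eta\operatorname{Im}G_H(\imath\eta)_{ii}\le C\eta/\tau$$
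with conditional probability at least $1-C\eta^{-3}$. As $(\mathcal Q_R)_{ii}\le1$, its conditional second moment is $O(\tau^{-2})$. By the Cauchy–Schwarz inequality, uniformly over unit vectors $\mathbf v$ in the range of $\mathcal Q_R$ and index sets $I$,
$$\sum_{i\in I}\mathbf v(i)^2\le\sum_{|y_i|>A\tau}\mathbf v(i)^2+O_P\big(\sqrt{A|I|/\tau}\big).$$
The first term on the right is $O(1/A)+o_P(1)$ by the Cauchy limit. This completes Theorem 3.4.

### 7.5. Completion of the proofs

*Continuity.* Every value in $[0,\infty]$ is a limit of $\tau_N$ for the $t$ distribution. Given $\tau^{(j)}\to\tau_\infty$, choose $N_j\to\infty$ and levels satisfying (2.1) such that $\tau_{N_j}\to\tau_\infty$ and the local process is within $1/j$ of $\mathcal P_{\tau^{(j)}}$ in law. The convergence just proved gives $\mathcal P_{\tau^{(j)}}\Rightarrow\mathcal P_{\tau_\infty}$.

*No finite parameter gives $\mathcal P_\infty$.* In the setting of Section 7.3, let $s$ be the limit of $s_H$. Apply Lemma 5.1 with $\zeta=\imath\eta$ and $\epsilon=\eta^{-3/4}$, and then Lemma 4.1(a). As $N\to\infty$ and then $\eta\to\infty$,
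$$s_H(\imath\eta)-s_Y(\imath\eta)=O_P(\eta^{-3/4}).$$
By Lemma 7.1(a) and the convergence of means in Lemma 7.1(c), $\operatorname{Im}s_Y(\imath\eta)$ converges in law to $\sum_{y\in\mathcal P_0}\eta/(y^2+\eta^2)$. The central limit theorem for Poisson sums gives
$$\sqrt\eta\,(\operatorname{Im}s(\imath\eta)-\pi)\Longrightarrow N(0,\pi/2).$$
In particular $s$ has no linear term in its Herglotz representation, so $\operatorname{Im}s(\imath\eta)=\sum_{y\in\mathcal P_{\tau_\infty}}\eta/(y^2+\eta^2)$. For $\mathcal P_\infty$ this statistic has variance $O(\eta^{-2})$, because the GOE form factor vanishes linearly at the origin [21]. Hence $\mathcal P_{\tau_\infty}\ne\mathcal P_\infty$ in law. The same statistic distinguishes $\mathcal P_0$ from $\mathcal P_\infty$.

*Injectivity.* Let $a\ge0$ and $u>0$. In Section 7.3 with $\tau_\infty=a+u$, split the weights into two groups whose squares sum to $a+o(1)$ and $u+o(1)$. The matrix formed from the first group is $K$-regular with probability tending to one. Its spectrum tends to $\mathcal P_a$, by the argument of Section 7.3 if $a>0$, and with an empty first group if $a=0$.

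Apply Lemma 6.2 to the second group. It shows that $\mathcal P_{a+u}$ is the limit of the spectrum of
$$\operatorname{diag}(\mathcal P_a\cap[-K,K])+\sqrt u\,\Gamma,$$
as $K\to\infty$ outside a countable set. So the law of $\mathcal P_a$ determines that of $\mathcal P_{a+u}$. If $\mathcal P_a$ and $\mathcal P_{a'}$ had the same law with $a<a'<\infty$, then all $\mathcal P_{a+j(a'-a)}$ would have this law. By continuity it would be the law of $\mathcal P_\infty$, a contradiction. This proves Theorem 3.2. The equivalences in Theorem 3.3 follow by passing to subsequences.

*Proof of Corollary 3.5.* Here $\psi\to2/\nu$ and $\ell=k/\psi(\log t)$. The observations with $w_i\le\sqrt t$ contribute a matrix of norm $O_P(\sqrt t)$ to $\mathcal W$. By (7.1), the others contribute a matrix whose ordered nonzero eigenvalues are $1+o_P(1)$ times their ordered $w_i$. Since $E\sim t$ and the tail of $w$ is regularly varying, the count follows. ∎

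## 8. Proof of Theorem 3.6

We again work in case (G). Let $m$ solve (2.4). In this section put
$$\ell=\frac{M\operatorname{Im}m}\pi,\quad c=\frac{\pi\operatorname{Re}m}{\operatorname{Im}m},\quad b=\frac{M\varrho(E)}\ell,\quad H=\ell\Big(\sum_iw_i\mathbf u_i\mathbf u_i^*-E\Sigma^{-1}\Big).$$
For small $\epsilon>0$, let $\mathcal A=\{i:\epsilon/2\le w_i\le\epsilon\}$ and
$$\mathcal H_\epsilon=\sum_{i\notin\mathcal A}w_i\mathbf u_i\mathbf u_i^*-E\Sigma^{-1}.$$
Condition on all radii and on the $\mathbf u_i$ with $i\notin\mathcal A$. Then $H$ has the form (2.5), with
$$\theta_i=\frac{\ell w_i}M\quad(i\in\mathcal A),\qquad B=\ell\mathcal H_\epsilon+\sum_{i\in\mathcal A}\frac{\theta_i}{1+\theta_ic}.$$
We verify the hypotheses of Proposition 6.3.

Fix $z\in\mathbb C^+$. Then $G_B(\tau z)=\ell^{-1}G_{\mathcal H_\epsilon}(z')$. By the law of large numbers, $z'$ converges to a point $z_\epsilon\in\mathbb C^+$, and $z_\epsilon\to0$ as $\epsilon\to0$. Define
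$$f(\zeta)=\int\frac{\mathsf F(d\sigma)}{-E/\sigma-\zeta},\qquad\Psi_\epsilon(\zeta)=\zeta+\frac1\phi\,\mathbb E\,\frac{w\,\mathbf 1(w\notin[\epsilon/2,\epsilon])}{1+wf(\zeta)}.$$
As $\epsilon\to0$, $\Psi_\epsilon$ converges locally uniformly on $\mathbb C^+$ to $\Psi(\zeta)=\zeta+\omega(f(\zeta))$. This function is not constant, since $\Psi(\imath\eta)\sim\imath\eta$ at infinity. By (2.4), the point $\zeta_0=-\omega(m)\in\mathbb C^+$ satisfies $f(\zeta_0)=m$ and $\Psi(\zeta_0)=0$. Hurwitz's theorem gives points $\zeta_\epsilon\to\zeta_0$ with $\Psi_\epsilon(\zeta_\epsilon)=z_\epsilon$.

For fixed $\epsilon$, apply Lemma 5.1 at $\zeta_\epsilon$ to the matrix $-E\Sigma^{-1}$ and the weights $w_i/M$, $i\notin\mathcal A$. Here $|d_i|\le C/M$, the endpoint tends to $z_\epsilon$, and $\delta=O(M^{-1/2})$. Thus, for $P=I$ and $P=\Sigma^{-1}$,
$$M^{-1}\operatorname{Tr}PG_{\mathcal H_\epsilon}(z')=M^{-1}\operatorname{Tr}P(-E\Sigma^{-1}-\zeta_\epsilon)^{-1}+o_P(1).$$
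Now let $\epsilon=\epsilon_N\to0$ slowly enough, by a diagonal argument over a countable dense set of $z$. The parameters are then admissible and $\tau\to\infty$. By (2.4), in probability,
$$s_B(\tau z)\to\imath\pi,\qquad\operatorname{Im}\operatorname{Tr}\Sigma^{-1}G_B(\imath\pi\tau)\to\pi b.$$
Proposition 6.3 shows that the spectrum of $H$ tends to $\mathcal P_\infty$, and that $\|\mathcal Q_R(\Sigma^{-1}-b)\mathcal Q_R\|\to0$ in probability for each $R$.

Let $\mu_j(x)$ be the $j$th largest eigenvalue of $H-x\Sigma^{-1}$. It vanishes at $x=\ell(\lambda_j-E)$. Its derivative is almost everywhere $-\mathbf v^*\Sigma^{-1}\mathbf v\in[-C,-C^{-1}]$, for a corresponding unit eigenvector $\mathbf v$. When $x$ and $\mu_j(x)$ are bounded, so is $\|H\mathbf v\|$, and $\mathbf v$ is within $O(1/R)$ of the range of $\mathcal Q_R$. Since $R$ is arbitrary, the derivative is $-b+o_P(1)$, uniformly. Hence, in each bounded window,
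$$\mu_j(0)=b\ell(\lambda_j-E)+o_P(1)=M\varrho(E)(\lambda_j-E)+o_P(1).\qquad∎$$

## Appendix I. Proof of Lemma 7.1

Since $\psi'=-1-\psi h'/h$, Condition 2.2 gives $|h'|\le Ch/\psi\le C\sqrt h$ for large arguments. It also gives $h_0^{3/2}\le\mathbb P(w>t)\to0$. With $\psi_0=\psi(\log t)$, we have $\ell=k/\psi_0\to\infty$.

The variable $\upsilon=1-t/w$ has density
$$p(u)=\frac{h(\log t-\log(1-u))}{1-u}\,\mathbf 1(u<1).$$
Both $\sqrt h$ and $\psi$ are Lipschitz for large arguments. Therefore
$$|p(u)-h_0|\le C(\sqrt{h_0}\,|u|+u^2)\quad(|u|\le1/2),\qquad\Big|\frac{p(u)}{h_0}-1\Big|\le\frac{C|u|}{\psi_0}\quad(|u|\le\psi_0/C).\tag{I.1}$$
The intensity of the $y_i$ at $y$ is $p(y/\ell)/h_0$, which is $1+O(|y|/k)$ on bounded sets. This proves (a).

For fixed $\epsilon>0$, dominated convergence gives $\mathbb E[|\upsilon|^{-1};|\upsilon|>\epsilon]\to0$. Together with (I.1), this shows that $\chi=\mathrm{p.v.}\int p(u)u^{-1}du\to0$. Define
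$$\mathcal D(\beta)=\int_{\mathbb R}\frac{|p(u)-h_0|}{|u|(|u|+\beta)}\,du.$$
Splitting the integral at $|u|=\epsilon$ gives
$$\mathcal D(h_0)\le C\sqrt{h_0}\log(1/h_0)+C\epsilon+2h_0/\epsilon+\mathbb E[\upsilon^{-2};|\upsilon|>\epsilon].$$
Hence $\mathcal D(h_0)\to0$. Note that $\mathcal D(\beta)$ decreases in $\beta$ and $\beta\mathcal D(\beta)$ increases.

If $\tau\to0$, then $1/\ell\ge h_0$ for large $N$, and
$$\mathbb E\sum_{|y_i|>1}y_i^{-2}\le2+\frac{2N}{\ell^2}\mathcal D(1/\ell)=o(1/\tau).$$
This also bounds the variance of $\sum_{|y_i|>1}y_i^{-1}-c$. Its mean is $-h_0^{-1}\,\mathrm{p.v.}\int_{|u|\le1/\ell}p(u)u^{-1}du=O(1/k)$. This proves (b).

For (c), put $\zeta=z/\ell$, so that $|\zeta|\le C_Ah_0$. Then
$$|\mathbb Es_Y(z)-\imath\pi|=\frac1{h_0}\Big|\int\frac{(p(u)-h_0)\,\zeta}{u(u-\zeta)}\,du\Big|\le C_A\frac{|\zeta|\,\mathcal D(|\zeta|)}{h_0}\le C_A\mathcal D(h_0)\to0.$$
The summands of $s_Y(z)$ are bounded by $1/\operatorname{Im}z$. Their second absolute moments sum to $\mathbb E\operatorname{Im}s_Y(z)/\operatorname{Im}z\le4/\operatorname{Im}z$. Bernstein's inequality finishes the proof. ∎

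## Appendix II. Uniform directions

In case (S), write $\mathbf u_i=\mathbf z_i/\|\mathbf z_i\|$ with $\mathbf z_i\sim N(0,M^{-1}I)$, and put $\varepsilon_i=\log\|\mathbf z_i\|^2$. Then $X$ is the matrix of case (G) built from the pairs $(\tilde w_i,\mathbf z_i)$, where $\tilde w_i=w_ie^{-\varepsilon_i}$. With respect to the law of case (G), these pairs have density
$$\mathcal L=\prod_i\frac{h(\log\tilde w_i+\varepsilon_i)}{h(\log\tilde w_i)}.$$
From now on, probabilities refer to case (G).

We have $\max_i|\varepsilon_i|\to0$ and $\sum_i\varepsilon_i^2\to2/\phi$ in probability. Let $\mathcal I=\int h'^2/h$. The classical expansion for such location shifts [13, Chapter VI], applied conditionally on the $\mathbf z_i$, gives
$$\log\mathcal L=\sum_i\varepsilon_i\frac{h'}h(\log\tilde w_i)-\frac{\mathcal I}\phi+o_P(1)\ \Longrightarrow\ N(-\mathcal I/\phi,\,2\mathcal I/\phi).\tag{II.1}$$
Thus $\mathcal L$ is uniformly integrable. Every convergence in probability proved above, including those in the iterated limit, therefore holds in case (S).

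In Theorem 3.4(c) we may also replace $\tilde w_i$ by $w_i$. Indeed, only $o_P(\tau)$ indices have both $|y_i|\le A\tau$ and $\ell|\varepsilon_i|>\tau^{3/4}$, and these carry vanishing mass. It remains to transfer the limits in distribution.

*The tail with bounded $\tau_N$.* The local process was approximated by a function of the $O_P(1)$ observations with $|y_i|\le K$. Let $\mathcal F$ be generated by these observations and their indices. Replace each of them by an independent copy conditioned on $|y_i|>K$. The sum in (II.1) changes by $o_P(1)$ and becomes independent of $\mathcal F$. By uniform integrability, $\mathbb E[\mathcal L\mid\mathcal F]\to1$ in $L^1$. So the approximating processes have the same limits in both cases.

*The tail with $\tau_N\to\infty$.* Reserve $\lceil M/\sqrt\tau\rceil$ rows of $(\mathbf z_1,\dots,\mathbf z_N)$. Their weights have squares summing to some $\tau'\asymp\sqrt\tau$. Let $\mathcal F$ be generated by the $\tilde w_i$ and the other rows. By Theorem 3.1, the matrix $H'$ formed without the reserved rows satisfies $s_{H'}(\tau'z)\to\imath\pi$ in probability. Proposition 6.3 then gives convergence to $\mathcal P_\infty$ conditionally on $\mathcal F$.

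Let $\varepsilon_i'$ be the sum of $\mathbf z_i(a)^2-1/M$ over the other rows. Then $\mathbb E\sum_i(\varepsilon_i-\varepsilon_i')^2\to0$. By (II.1), $\mathcal L$ is within $o_P(1)$ of an $\mathcal F$-measurable variable, so $\mathcal L-\mathbb E[\mathcal L\mid\mathcal F]\to0$ in $L^1$. The conditional limit is therefore unchanged by the density $\mathcal L$.

*The bulk.* Let $\mathcal F$ be the $\sigma$-field on which we conditioned in Section 8. The convergence there holds conditionally on $\mathcal F$. The terms of (II.1) with $i\in\mathcal A$ contribute $o_P(1)$, since $\epsilon_N\to0$. The preceding argument applies again. ∎

## References

1. Aggarwal, A., Bordenave, C. and Lopatto, P. (2022). Mobility edge for Lévy matrices. arXiv:2210.09458.
2. Aizenman, M. and Warzel, S. (2015). On the ubiquity of the Cauchy distribution in spectral problems. *Probab. Theory Related Fields* 163.
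3. Assiotis, T. and Li, F. (2026). Infinite-dimensional Dyson Brownian motion(s). arXiv:2609.26386.
4. Benigni, L. (2020). Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. *Ann. Inst. Henri Poincaré Probab. Stat.* 56.
5. Biroli, G., Bouchaud, J.-P. and Potters, M. (2007). The Student ensemble of correlation matrices: eigenvalue spectrum and Kullback–Leibler entropy. arXiv:0710.0802.
6. Burda, Z., Görlich, A. and Waclaw, B. (2006). Spectral properties of empirical covariance matrices for data with power-law tails. arXiv:physics/0603186.
7. Chen, G. and Lyu, X. (2026). Tracy–Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416.
8. Cipolloni, G., Erdős, L. and Henheik, J. (2026). On a Rosenzweig–Porter-type model. arXiv:2607.02446.
9. Couillet, R. and Hachem, W. (2014). Analysis of the limiting spectral measure of large random matrices of the separable covariance type. *Random Matrices Theory Appl.* 3.
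10. Ding, X. and Xie, J. (2023). Tracy–Widom distribution for the edge eigenvalues of elliptical model. arXiv:2304.07893.
11. Ding, X., Xie, J., Yu, L. and Zhou, W. (2023). Extreme eigenvalues of sample covariance matrices under generalized elliptical models with applications. arXiv:2303.03532.
12. El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* 19.
13. Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests.* Academic Press.
14. Huang, J. and Landon, B. (2019). Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. *Probab. Theory Related Fields* 175.
15. Kunz, H. and Shapiro, B. (1998). Transition from Poisson to Gaussian unitary statistics: the two-point correlation function. *Phys. Rev. E* 58.
16. Kwak, J., Lee, J. O. and Park, J. (2021). Extremal eigenvalues of sample covariance matrices with general population. *Bernoulli* 27.
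17. Landon, B., Sosoe, P. and Yau, H.-T. (2019). Fixed energy universality of Dyson Brownian motion. *Adv. Math.* 346.
18. Lee, J. O. and Schnelli, K. (2016). Extremal eigenvalues and eigenvectors of deformed Wigner matrices. *Probab. Theory Related Fields* 164.
19. Ma, R., Fan, Z. and Misiakiewicz, T. (2026). Tracy–Widom–Airy statistics at each spectral edge for sample covariance matrices with non-linear data. arXiv:2612.21535.
20. Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1.
21. Mehta, M. L. (2004). *Random Matrices*, 3rd ed. Elsevier.
22. Pillai, N. S. and Yin, J. (2014). Universality of covariance matrices. *Ann. Appl. Probab.* 24. (Bulk universality for independent entries and $\Sigma=I$; compare Theorem 3.6.)
23. Rosenzweig, N. and Porter, C. E. (1960). "Repulsion of energy levels" in complex atomic spectra. *Phys. Rev.* 120.
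24. Tsai, L.-C. (2016). Infinite dimensional stochastic differential equations for Dyson's model. *Probab. Theory Related Fields* 166.
25. von Soosten, P. and Warzel, S. (2018). The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion. *Electron. J. Probab.* 23.
26. von Soosten, P. and Warzel, S. (2019). Non-ergodic delocalization in the Rosenzweig–Porter model. *Lett. Math. Phys.* 109.
27. Wen, J., Xie, J., Yu, L. and Zhou, W. (2019). Tracy–Widom limit for the largest eigenvalue of high-dimensional covariance matrices in elliptical distributions. arXiv:1901.05166.
28. Xie, J. (2026). Multiplier bootstrap and edge phase transitions of high-dimensional covariance matrices. arXiv:2608.15053.
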